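\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Boolean Reasoning for Shifting Patterns:\\ A Direct Proof by Zero Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biclustering looks for submatrices whose entries behave coherently. In a $\delta$--shifting pattern, any two entries of the same row differ by at most $\delta$. Michalak and Aguilar--Ruiz showed that these patterns correspond to the implicants of a Boolean formula built from the data, and that the inclusion--maximal patterns correspond to its prime implicants.

This note proves their theorem by a single evaluation. If a truth assignment is read as the bicluster formed by its zeros, the formula becomes the definition of a pattern. The proof uses no auxiliary hypergraph, no argument by contradiction and no separate cases for rows and columns.

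The same evaluation handles the exhaustive and pruned formulas, which encode many thresholds at once. The original statements about those two formulas need corrections. The corrected statements are proved, and a $2\times2$ matrix shows why the corrections are needed.
\end{abstract}

\section{Introduction}

Biclustering selects rows and columns of a data matrix simultaneously. It goes back at least to Hartigan \cite{Hartigan}, and it became a standard tool for gene expression data after the work of Cheng and Church \cite{CC}. Many methods are heuristic, but some describe all maximal biclusters exactly. These include methods based on formal concept analysis \cite{Kaytoue,VBZ} and on Boolean reasoning \cite{MS18,MS19}.

Michalak and Aguilar--Ruiz \cite{MA,MA23} applied Boolean reasoning to $\delta$--shifting patterns. Their formula has one clause for each pair of cells that share a row and differ by more than $\delta$. Their main result \cite[Ths.~3 and 4]{MA} identifies its implicants with the patterns, and its prime implicants with the inclusion--maximal patterns. Six companion theorems concern constant patterns and two searches over a range of thresholds. Each direction of each of the eight theorems is argued separately.

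The present work reads the formula through its truth table. The zeros of an assignment form a bicluster, and the formula is true exactly when that bicluster is a pattern. The main result, Theorem~\ref{th:main} below, follows at full strength in a few lines. No result from the literature is used in the proofs. The underlying duality for monotone Boolean functions is classical, and is credited in Sec.~\ref{sec:boolean}.

Sec.~\ref{sec:def} fixes the notation and Sec.~\ref{sec:boolean} discusses earlier arguments. Sec.~\ref{sec:patterns} states the theorems. Sec.~\ref{sec:analysis} compares the proofs and the statements with the earlier ones, and Sec.~\ref{sec:concl} concludes. Complete proofs are in the Appendix.

\section{Definitions}\label{sec:def}

\begin{definition}
\textbf{(Implicant and Prime Implicant)}
A \emph{term} is a conjunction of literals on distinct variables. An empty conjunction has value $1$. A term is an \emph{implicant} of a Boolean function $f$ if every assignment that makes the term true makes $f$ true. An implicant is \emph{prime} if no literal can be deleted from it so as to leave an implicant.
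\end{definition}

Allowing the deletion of several literals, as in \cite{MA}, gives the same notion, because a term that contains an implicant is an implicant.

\begin{definition}
\textbf{(Matrix and Bicluster)}
A real matrix $(v_{i,j})$ is fixed, with disjoint finite sets $R$ of row labels and $C$ of column labels. A \emph{bicluster} is a pair $(I,J)$ with $I\subseteq R$ and $J\subseteq C$, either of which may be empty. It is identified with the set $B=I\cup J$, so biclusters are just the subsets of $R\cup C$.
\end{definition}

\begin{definition}
\textbf{(Triple and In--row Difference)}
A \emph{triple} is an element $(i,j,k)$ of $R\times C\times C$. Its \emph{difference} is $d_{ijk}=|v_{i,j}-v_{i,k}|$. It \emph{lies in} $B$ if $i,j,k\in B$.
\end{definition}

\begin{definition}
\textbf{(Inclusion--maximal Bicluster)}
A bicluster $B$ with a given property is \emph{inclusion--maximal} if no $B\cup\{x\}$ with $x\in(R\cup C)\setminus B$ has that property.
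\end{definition}

\begin{definition}
\textbf{(Term of a Bicluster)}
Each label also serves as a Boolean variable. The term of $B$, written $I'J'$ in \cite{MA}, is
\[
P_B=\bigwedge_{x\in(R\cup C)\setminus B}x .
\]
\end{definition}

\begin{definition}
\textbf{(Zero Set)}
An assignment to the variables $R\cup C$ is identified with the bicluster $Z$ of variables that it sets to $0$. Thus $f(Z)$ is the value of $f$ when the variables in $Z$ are $0$ and all others are $1$.
\end{definition}

\section{Boolean Reasoning in Biclustering}\label{sec:boolean}

Michalak and \'Sl\k{e}zak introduced the encoding of a bicluster by the variables missing from a term, first for discrete data \cite{MS18} and then for continuous data \cite{MS19}. The formulas studied here come from \cite{MA}. The $\delta$--shifting patterns also appear in \cite{VBZ}, as perturbed biclusters with constant values on rows. The enumeration algorithms there rely on the fact that a submatrix of a pattern is a pattern, and so does the proof below. Kaytoue et al.\ \cite[Prop.~1]{Kaytoue} encode the maximal biclusters for all tolerances in one triadic context, for a criterion that compares all pairs of cells.

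The closest general results belong to the theory of monotone Boolean functions. The prime implicants of a conjunction of negation--free clauses are the minimal transversals of its hypergraph of clauses, and their complements are the maximal independent sets \cite{Berge,EGM}. They also correspond to the minimal true points of the function \cite[Ch.~1]{CH}. Treating a property inherited by subsets as a monotone function is standard in data mining \cite{GKMT}. The zero--set reading applies these ideas in the coordinates that suit $P_B$.

As an illustration, take the one--row matrix $(0\ \ 1\ \ 2)$ and $\delta=1$. Only the first and last cells are too far apart, so the formula is $r_1\lor c_1\lor c_3$. It is false exactly when the zero set contains $r_1$, $c_1$ and $c_3$, that is, when the zero set is a bicluster containing both cells.

\section{Pattern Induction with Boolean Reasoning}\label{sec:patterns}

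Parts (a) and (b) of Theorem $n$ below correspond to Theorems $2n-1$ and $2n$ of \cite{MA}. Throughout, $B$ is an arbitrary bicluster.

\subsection{Constant Patterns}

\begin{definition}
\textbf{(Constant Pattern and its Formula)}
A bicluster is a \emph{constant pattern} if every triple lying in it has difference $0$. Put
\[
f_0=\bigwedge_{d_{ijk}>0}(i\lor j\lor k).
\]
\end{definition}

\begin{theorem}\label{th:const}
\textbf{(Encoding of constant patterns)}
\begin{enumerate}
\item[(a)] $P_B$ is an implicant of $f_0$ iff $B$ is a constant pattern.
\item[(b)] $P_B$ is a prime implicant of $f_0$ iff $B$ is an inclusion--maximal constant pattern.
\end{enumerate}
\end{theorem}

\subsection{$\delta$--Shifting Patterns}

\begin{definition}
\textbf{($\delta$--Shifting Pattern and its Formula)}
Given a threshold $\delta$, a bicluster is a \emph{$\delta$--shifting pattern} if every triple lying in it has difference at most $\delta$. Put
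\[
f_\delta=\bigwedge_{d_{ijk}>\delta}(i\lor j\lor k).
\]
\end{definition}

\begin{theorem}\label{th:main}
\textbf{(Main theorem: encoding of $\delta$--shifting patterns)}
For every real matrix and every threshold $\delta$:
\begin{enumerate}
\item[(a)] $P_B$ is an implicant of $f_\delta$ iff $B$ is a $\delta$--shifting pattern.
\item[(b)] $P_B$ is a prime implicant of $f_\delta$ iff $B$ is an inclusion--maximal $\delta$--shifting pattern.
\end{enumerate}
\end{theorem}

\subsubsection{Exhaustive Search}

One formula can serve all thresholds if the differences are given variables of their own.

\begin{definition}
\textbf{(Levels and Width)}
The \emph{levels}, called sensible differences in \cite{MA}, are the distinct positive values $\alpha_1<\dots<\alpha_q$ of the $d_{ijk}$. Put $\alpha_0=0$, which is not a level, and $A_p=\{\alpha_1,\dots,\alpha_p\}$ for $0\le p\le q$. The \emph{width} $w(B)$ is the largest difference of a triple lying in $B$, or $0$ if there is no such triple.
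\end{definition}

Hence $w(B)$ is one of $\alpha_0,\dots,\alpha_q$. For $\gamma\geq0$, the bicluster $B$ is a $\gamma$--shifting pattern iff $w(B)\le\gamma$.

\begin{definition}
\textbf{(Exhaustive Formula)}
Each level also serves as a new Boolean variable. With $\alpha$ ranging over the levels, and $A$ any set of levels, put
\[
f_{\mathrm{all}}=\bigwedge_{\alpha\le d_{ijk}}(i\lor j\lor k\lor\alpha),
\qquad
P_{B,A}=P_B\land\bigwedge_{\alpha\in A}\alpha .
\]
The formula $f_{\mathrm{all}}$ is written $\mathrm f_\alpha$ in \cite{MA}.
\end{definition}

\begin{theorem}\label{th:all}
\textbf{(Encoding of all thresholds)}
\begin{enumerate}
\item[(a)] For $0\le p\le q$, the term $P_{B,A_p}$ is an implicant of $f_{\mathrm{all}}$ iff $B$ is an $\alpha_p$--shifting pattern.
\item[(b)] The prime implicants of $f_{\mathrm{all}}$ are exactly the terms $P_{B,A_p}$ in which $B$ is an inclusion--maximal $\alpha_p$--shifting pattern and $w(B)=\alpha_p$.
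\item[(c)] A bicluster that is an inclusion--maximal $\gamma$--shifting pattern for some $\gamma\ge0$ occurs as $B$ in exactly one of these terms.
\end{enumerate}
\end{theorem}

\subsubsection{Pruned Strategy}

The search can be restricted to thresholds that do not exceed a given bound.

\begin{definition}
\textbf{(Pruned Formula)}
For $0\le\delta\le\infty$, put
\[
f_{\le\delta}=f_\delta\land\bigwedge_{\alpha\le d_{ijk}\le\delta}(i\lor j\lor k\lor\alpha).
\]
This is $\mathrm f_{\alpha,\delta}$ of \cite{MA}, with one inequality corrected (Sec.~\ref{sec:statements}).
\end{definition}

\begin{theorem}\label{th:pruned}
\textbf{(Encoding of all thresholds up to $\delta$)}
All three parts of Theorem~\ref{th:all} hold with $f_{\le\delta}$ in place of $f_{\mathrm{all}}$, when $p$ and $\gamma$ are restricted by $\alpha_p\le\delta$ and $\gamma\le\delta$.
\end{theorem}

\section{Comparative Analysis}\label{sec:analysis}

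\subsection{The Proofs}

In \cite{MA}, Theorem~\ref{th:main} takes four arguments by contradiction, and the full set of theorems takes sixteen. The later article \cite{MA23} also gives separate proofs for constant and $\delta$--shifting patterns. Here Theorems~\ref{th:const} and~\ref{th:main} come from one evaluation of $f_\delta$, and Theorems~\ref{th:all} and~\ref{th:pruned} from its extension to the level variables.

The shortest other route known to the author specializes hypergraph duality. Written out in full, it forms the hypergraph of clauses, proves that implicants are transversals, passes by complementation to independent sets, and identifies these with patterns. The zero--set proof needs neither the hypergraph nor the transversal characterization of implicants, since it applies the definition of an implicant as it stands. That classical route is already short, so the saving over it is modest. It consists in removing intermediate steps, and no new duality principle is claimed.

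\subsection{The Statements}\label{sec:statements}

Theorems~\ref{th:const} and~\ref{th:main} are exactly Theorems 1--4 of \cite{MA}. Theorems 5--8 of that preprint fail as printed, and Theorems~\ref{th:all} and~\ref{th:pruned} differ from them in four ways. All four can be seen on the matrix
\[
\begin{array}{c|cc}
 & c_1 & c_2\\ \hline
r_1 & 0 & 1\\
r_2 & 0 & 2
\end{array}
\]
for which $\alpha_1=1$, $\alpha_2=2$ and
\begin{align*}
f_{\mathrm{all}}
&=(r_1\lor c_1\lor c_2\lor\alpha_1)\land(r_2\lor c_1\lor c_2\lor\alpha_1)\land(r_2\lor c_1\lor c_2\lor\alpha_2)\\
&=c_1\lor c_2\lor(r_1\land r_2)\lor(r_2\land\alpha_1)\lor(\alpha_1\land\alpha_2).
\end{align*}

\begin{enumerate}
\item \emph{The term contains the levels in $A_p$.} The worked examples of \cite{MA} follow this convention, but the formal definition uses the levels outside $A_p$. Under that definition the whole matrix, an $\alpha_2$--shifting pattern, would receive the empty term, which is not an implicant.

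\item \emph{The pruned formula uses $\alpha\le d_{ijk}\le\delta$.} The printed condition is $d_{ijk}\le\alpha\le\delta$. For $\delta=2$ it yields both $r_1\lor c_1\lor c_2\lor\alpha_1$ and $r_1\lor c_1\lor c_2\lor\alpha_2$. Then neither $r_2\land\alpha_1$ nor $r_2\land\alpha_2$ is an implicant, although the first row is an $\alpha_1$--shifting pattern.

\item \emph{The pruned theorem requires $\alpha_p\le\delta$.} For $\delta=1$ the formula contains the clause $r_2\lor c_1\lor c_2$. No term made of level variables alone is then an implicant, although the whole matrix is an $\alpha_2$--shifting pattern.

\item \emph{Primality requires $w(B)=\alpha_p$.} The first column is an inclusion--maximal $\alpha_1$--shifting pattern. Yet neither $c_2\land\alpha_1$ nor $c_2\land\alpha_2$ is prime, because $c_2$ is an implicant.
\end{enumerate}

The first three changes appear to restore the intended meaning. The fourth adds a missing condition. By part (c) it discards no pattern: each is reported once, at its own width.

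\section{Conclusions}\label{sec:concl}

When assignments are read as zero sets, $f_\delta$ tests whether a bicluster is a pattern and $P_B$ tests whether it is contained in $B$. The theorem of Michalak and Aguilar--Ruiz follows because patterns are inherited by subsets. The same reading determines all prime implicants of the exhaustive and pruned formulas, and confirms that these formulas find every inclusion--maximal pattern in their range of thresholds.

\begin{thebibliography}{99}

\bibitem{Berge} C.~Berge. \emph{Hypergraphs: Combinatorics of Finite Sets}. North-Holland, 1989.

\bibitem{CC} Y.~Cheng and G.~M. Church. Biclustering of expression data. In \emph{Proc.\ ISMB}, pages 93--103, 2000.

\bibitem{CH} Y.~Crama and P.~L. Hammer. \emph{Boolean Functions: Theory, Algorithms, and Applications}. Cambridge University Press, 2011.

\bibitem{EGM} T.~Eiter, G.~Gottlob, and K.~Makino. New results on monotone dualization and generating hypergraph transversals. \emph{SIAM J. Comput.}, 32(2):514--537, 2003.

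\bibitem{GKMT} D.~Gunopulos, R.~Khardon, H.~Mannila, and H.~Toivonen. Data mining, hypergraph transversals, and machine learning. In \emph{Proc.\ PODS}, 1997.

\bibitem{Hartigan} J.~A. Hartigan. Direct clustering of a data matrix. \emph{J. Amer. Statist. Assoc.}, 67(337):123--129, 1972.

\bibitem{Kaytoue} M.~Kaytoue, S.~O. Kuznetsov, J.~Macko, W.~Meira Jr., and A.~Napoli. Mining biclusters of similar values with triadic concept analysis. arXiv:1111.3270, 2011.

\bibitem{MA} M.~Michalak and J.~S. Aguilar--Ruiz. Boolean reasoning--based biclustering for shifting pattern extraction. arXiv:2104.12493, 2021.

\bibitem{MA23} M.~Michalak and J.~S. Aguilar--Ruiz. Shifting pattern biclustering and Boolean reasoning symmetry. \emph{Symmetry}, 15(11):1977, 2023.

\bibitem{MS18} M.~Michalak and D.~\'Sl\k{e}zak. Boolean representation for exact biclustering. \emph{Fundamenta Informaticae}, 161(3):275--297, 2018.

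\bibitem{MS19} M.~Michalak and D.~\'Sl\k{e}zak. On Boolean representation of continuous data biclustering. \emph{Fundamenta Informaticae}, 167(3):193--217, 2019.

\bibitem{VBZ} R.~Veroneze, A.~Banerjee, and F.~J. Von Zuben. Enumerating all maximal biclusters in numerical datasets. arXiv:1403.3562, 2014.

\end{thebibliography}

\section*{Appendix}

\subsection*{Proofs for Constant and $\delta$--Shifting Patterns}

Theorem~\ref{th:const} is the case $\delta=0$ of Theorem~\ref{th:main}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
A clause $i\lor j\lor k$ is false exactly when its triple lies in the zero set $Z$, and $P_B$ is true exactly when there is no zero outside $B$. Thus
\begin{equation}\label{eq:zero}
\begin{aligned}
f_\delta(Z)=1&\iff Z\text{ is a $\delta$--shifting pattern},\\
P_B(Z)=1&\iff Z\subseteq B.
\end{aligned}
\end{equation}

(a) By \eqref{eq:zero}, $P_B$ is an implicant iff every $Z\subseteq B$ is a $\delta$--shifting pattern. This holds iff $B$ is one, since a triple lying in a subset of $B$ lies in $B$.

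(b) Deleting a variable $x$ from $P_B$ gives $P_{B\cup\{x\}}$. So, by (a), $P_B$ is a prime implicant iff $B$ is a $\delta$--shifting pattern and no $B\cup\{x\}$ with $x\notin B$ is one.
\end{proof}

\subsection*{Proofs for Exhaustive and Pruned Search}

Since $f_{\le\infty}=f_{\mathrm{all}}$, Theorem~\ref{th:all} is the case $\delta=\infty$ of Theorem~\ref{th:pruned}.

\begin{proof}[Proof of Theorem~\ref{th:pruned}]
Describe an assignment by its zero set $Z\subseteq R\cup C$ and the set $T$ of levels that it sets to $1$. By \eqref{eq:zero}, the factor $f_\delta$ is true iff $w(Z)\le\delta$. When it is true, the other clauses demand precisely that $\alpha\in T$ whenever $\alpha\le d_{ijk}$ for some triple lying in $Z$. Hence
\[
f_{\le\delta}(Z,T)=1\iff w(Z)\le\delta\text{ and $T$ contains all levels }\alpha\le w(Z).
\]
This condition is preserved when $Z$ shrinks or $T$ grows. The term $P_{B,A}$ is true iff $Z\subseteq B$ and $T\supseteq A$. It is therefore an implicant iff
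\begin{equation}\label{eq:levels}
w(B)\le\delta\quad\text{and}\quad A\text{ contains all levels }\alpha\le w(B).
\end{equation}

(a) Let $A=A_p$ with $\alpha_p\le\delta$. Since $w(B)$ is one of $\alpha_0,\dots,\alpha_q$, condition \eqref{eq:levels} says exactly that $w(B)\le\alpha_p$.

(b) First, every prime implicant has the form $P_{B,A}$. Indeed, given an implicant, set exactly its unnegated variables to $1$. This assignment satisfies $f_{\le\delta}$. So does every assignment obtained from it by changing zeros to ones, because the formula has no negations. The unnegated part of the implicant is thus already an implicant.

By \eqref{eq:levels}, $P_{B,A}$ is an implicant from which no level variable can be deleted iff $A=A_p$ with $\alpha_p=w(B)\le\delta$. Deleting a row or column variable $x$ from such a term gives $P_{B\cup\{x\},A_p}$. By (a), this is an implicant iff $B\cup\{x\}$ is an $\alpha_p$--shifting pattern. So the term is prime iff $B$ is an inclusion--maximal $\alpha_p$--shifting pattern.

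(c) Let $B$ be an inclusion--maximal $\gamma$--shifting pattern with $0\le\gamma\le\delta$. Then $w(B)\le\gamma\le\delta$, and $w(B\cup\{x\})>\gamma\ge w(B)$ for all $x\notin B$. So $B$ is also inclusion--maximal at the threshold $w(B)$. By (b), it occurs for the unique $p$ with $\alpha_p=w(B)$, and for no other.
\end{proof}

\end{document}
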